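\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}_{\phi}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Inexact Bregman Proximal Point Algorithms without Scaling Properties: Geometric and Kernel-Free Rates}
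\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a constant proximal parameter $\gamma$ and tolerances of order $k^{-p}$, the inertial inexact Bregman proximal point algorithm of Yang and Toh has error $O(N^{-\lambda})+O(N^{-(p-1)})$ after $N$ subproblems. Here $\lambda$ is a quadrangle scaling exponent of the kernel, and it cannot exceed $1$ if the kernel's domain has a boundary. We keep their subproblem and stopping condition, and choose the proximal centers differently. For every admissible kernel in dimension $n$, with no scaling property, the error is then $O(e^{-N/(5n)})$ plus the tolerance of a single subproblem. This gives the rate $O(N^{-p})$ for every $p>0$, and the order $N/n$ of the exponent is optimal for deterministic methods. For supercoercive kernels, such as the entropy, we also remove all dependence on the kernel and on the ambient dimension: $O(d^2\log^2(2dR/\varepsilon))$ subproblems give accuracy $\varepsilon$ plus one tolerance. Here $R$ bounds $\gamma$ times the initial Bregman distance, $d\le n$ is the intrinsic dimension of the objective, and the constant is absolute. Supercoercivity cannot be dropped: without it, no method improves on the order $R/N$ uniformly over kernels, even in $\R^3$.

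\vspace{4mm}
\noindent{\bf Keywords:} Proximal point algorithm; Bregman distance; inexact condition; cutting-plane method; oracle complexity.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper is concerned with the convex problem
\begin{equation}\label{pro}
f^*:=\min\big\{f(x): x\in\overline{\C}\big\}.
\end{equation}
Here $\C$ is a nonempty open convex subset of an $n$-dimensional Euclidean space $\E$, and $f:\E\to(-\infty,\infty]$ is proper, closed and convex. The function $f$ need not be smooth or Lipschitz continuous, and its domain may have empty interior. In optimal transport (OT), for example, $\C$ is the positive orthant and $f$ contains the indicator function of the marginal constraints.

The Bregman proximal point algorithm \cite{cz,ct,e98} replaces \eqref{pro} by a sequence of subproblems
\begin{equation}\label{sub}
\min_x~ f(x)+\gamma_k\D(x,y^k),
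\end{equation}
where $\D$ is the Bregman distance of a kernel $\phi$ with $\dom\phi=\overline{\C}$. We call $y^k\in\C$ the \emph{proximal center}. In the inexact version (iBPPA) of Yang and Toh \cite{yt}, an approximate solution of \eqref{sub} consists of two points $x^k\in\C$ and $\tx^k\in\dom f\cap\overline{\C}$ for which there is a vector $g^k$ with
\begin{equation}\label{cond}
g^k\in\partial_{\nu_k}f(\tx^k),\qquad
\big\|g^k+\gamma_k\big(\nabla\phi(x^k)-\nabla\phi(y^k)\big)\big\|\le\eta_k,\qquad
\D(\tx^k,x^k)\le\mu_k .
\end{equation}
The choice $y^{k+1}=x^k$ gives the rate $O(1/N)$ for constant $\gamma_k$ and sufficiently small tolerances. Small proximal parameters make \eqref{sub} harder, so one would like to obtain a faster rate from the centers alone.

To this end, Yang and Toh followed G\"uler \cite{g92} and developed an inertial variant (V-iBPPA). Its analysis uses the quadrangle scaling property (QSP), an extension of the triangle scaling property of \cite{hrx}. The QSP asks for $\lambda\ge1$ and $\tau_1,\tau_2>0$ such that
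\begin{equation}\label{qsp}
\D\big(\theta a+(1-\theta)a',\,\theta b+(1-\theta)b'\big)\le\tau_1\theta^{\lambda}\D(a,b)+\tau_2(1-\theta)^{\lambda}\D(a',b')
\end{equation}
for all $a,a'\in\overline{\C}$, $b,b'\in\C$ and $\theta\in[0,1]$. Suppose also that $\gamma_k$ is non-increasing, $\mu_k=O(k^{-p})$ and $\nu_k,\eta_k=O(\gamma_kk^{-p})$, where $p>1$ and $p\ne\lambda+1$. Then \cite[Theorem 5.2]{yt} states that
\begin{equation}\label{ytrate}
f(\tx^N)-f^*\le O\Big(\big({\textstyle\sum_{k=1}^N}\gamma_k^{-1/\lambda}\big)^{-\lambda}\Big)+O\big(N^{-(p-1)}\big).
\end{equation}
For constant $\gamma_k$, the first term is $O(N^{-\lambda})$. This bound has two limitations. The errors accumulate, which costs one power of $N$. Moreover, $\lambda>1$ is impossible unless $\C=\E$ (Proposition \ref{prop-qsp}), so no kernel that enforces a constraint is accelerated.

The inertial scheme has been carried over to proximal gradient steps \cite{yt2} and to unbalanced OT \cite{cwlc}. For relatively smooth objectives, Yamashita, Takahashi and Takeda \cite{ytt} and Scieur \cite{s26} recently obtained the rate $O(N^{-2})$ without triangle scaling. They require certain acceleration parameters or distortion factors to stay bounded; this is verified in \cite{ytt} for interior minimizers under further conditions on the kernels. In the other direction, Dragomir, Taylor, d'Aspremont and Bolte \cite{dtdb} proved that Bregman gradient methods cannot beat $1/N$ for general kernels. Aguirre and Ostrovskii \cite{ao} proved such a bound for the entropy. We know of no result that improves on the order $1/N$ by a power of $N$ for all the problems and kernels admitted in \cite{yt}.

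The lower bounds in \cite{dtdb} and \cite{ao} use dimensions of order $N$ and $N^2$, whereas \eqref{pro} is posed in a fixed space. This suggests choosing the centers by a cutting-plane rule \cite{levin,newman,ny}. It is well known that a proximal step yields a separating hyperplane \cite{ss}. For the quadratic kernel, an exact step evaluates the gradient of the Moreau envelope, so a geometric rate in fixed dimension is classical. For a general kernel the envelope need not be convex, and the cuts can be arbitrarily steep. The sublevel sets of $f$ may also have no volume. These difficulties are real: we shall see that they rule out a uniform improvement of $1/N$ already in $\R^3$.

We prove three results. In each of them $\delta_k:=\gamma_k\mu_k+\nu_k+\rho\eta_k$ is the combined tolerance in \eqref{cond}, where $\rho$ is the diameter of the feasible set.
\begin{itemize}[leftmargin=1cm]
\item[{\bf 1.}] Under the blanket assumption of \cite{yt} and for bounded $\gamma_k$, a regularized cut gives the error bound $O(e^{-N/(5n)})+\max_k\delta_k$ (Theorem \ref{thm-geo}). The QSP is not used. With restarts, the right-hand side of \eqref{ytrate} is replaced by $O(N^{-p})$ for every $p>0$ (Corollary \ref{cor}).

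\item[{\bf 2.}] For a supercoercive kernel and $\gamma_k\equiv\gamma$, a second method reaches accuracy $\varepsilon+\max_k\delta_k$ after at most
\[
60\,d^2\ln^2(208\,dR/\varepsilon)
\]
subproblems (Theorem \ref{thm-free}). Here $R$ is any upper bound on $\gamma\D(x^*,x^0)$, $\varepsilon$ and the $\delta_k$, and $d\le n$ is the intrinsic dimension of $f$, which the method need not know. No Lipschitz constant, inner radius or constant of the kernel appears, even inside the logarithm. This is our main result.

\item[{\bf 3.}] Without supercoercivity, the best rate that is uniform over kernels has order $R/N$. The lower bound holds in $\R^3$, for exact steps and for randomized methods that know the kernel (Theorem \ref{thm-3d}). In addition, the order $N/n$ of the exponent in the first result is optimal for deterministic methods, for each kernel that is strongly convex on some cube (Theorem \ref{thm-exp}).
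\end{itemize}

The second method draws on several earlier ideas. Nested cutting-plane loops underlie the equivalence of optimization and separation \cite{gls}, and our averaging weights are accuracy certificates in the spirit of \cite{nor}. Probing a convex set in directions orthogonal to the points already found goes back to Betke and Henk \cite{bh}. The closest recent works are \cite{lmo}, which forms mixtures of answers of a linear minimization oracle near the current center, and the dimension-adaptive cutting-plane method of Gladin \cite{gladin}. Both use a first-order oracle for the objective. Our additional task is to extract, from proximal steps alone, affine minorants of $f$ whose range near a solution is bounded in terms of $R$ and $d$.

Section \ref{sec-pre} collects the notation and the basic inequality. Sections \ref{sec-geo} and \ref{sec-free} present the two methods. Section \ref{sec-low} contains the lower bounds, and Section \ref{sec-con} concludes.

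%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminaries}\label{sec-pre}

We write $\B(x,r)$ for a closed Euclidean ball, $\iota_{\X}$ for the indicator function of $\X$, and $\vol$ for volume. A vector $g$ belongs to $\partial_\nu f(x)$ if $f(u)\ge f(x)+\langle g,u-x\rangle-\nu$ for all $u\in\E$. The Bregman distance is $\D(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. The kernel is \emph{supercoercive} if $\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. A convex body is a compact convex set with nonempty interior. We use three classical facts about such sets.

\begin{lemma}[{\bf Cuts through the centroid}]\label{lem-cut}
Let $K\subseteq\R^j$ be a convex body with centroid $c$, and let $H$ be a closed half-space with $c$ on its boundary.
\begin{itemize}[leftmargin=1cm]
\item[{\rm(i)}] {\rm\cite{grun}} $e^{-1}\vol K\le\vol(K\cap H)\le(1-e^{-1})\vol K\le e^{-2/5}\vol K$.
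\item[{\rm(ii)}] {\rm\cite[Section 34]{bf}} $K-c\subseteq j(c-K)$.
\item[{\rm(iii)}] {\rm\cite[Section 3.1]{gls}} If $K$ is an ellipsoid, the smallest ellipsoid containing $K\cap H$ has volume at most $e^{-1/(2j)}\vol K$. It is given by a rank-one update that takes $O(j^2)$ operations.
\end{itemize}
\end{lemma}

Recall that $\phi$ is a \emph{Bregman function with zone} $\C$ if it has the following properties. It is strictly convex and continuous on $\overline{\C}$, and continuously differentiable on $\C$. The sublevel sets of $\D(\cdot,y)$ and $\D(x,\cdot)$ are bounded for all $y\in\C$ and $x\in\overline{\C}$. If $y^k\in\C$ and $y^k\to y$, then $\D(y,y^k)\to0$, and every bounded sequence $\{x^k\}\subseteq\overline{\C}$ with $\D(x^k,y^k)\to0$ converges to $y$.

The following assumption is the one made in \cite{yt}. It is in force throughout.

\begin{assumption}\label{assA}
The set $\dom f\cap\C$ is nonempty, and $\Q:=\dom f\cap\overline{\C}$ has finite diameter $\rho$. The kernel $\phi$ is an essentially smooth Bregman function with zone $\C$, and $\dom\phi=\overline{\C}$.
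\end{assumption}

Problem \eqref{pro} then has a solution $x^*$. Each subproblem \eqref{sub} has a unique solution, which lies in $\C$ and satisfies \eqref{cond} with zero tolerances; see \cite[Sections 2 and 3]{yt}.

\begin{definition}[{\bf Proximal call}]
A \emph{call} at the center $y^k\in\C$ returns an arbitrary triple $(x^k,\tx^k,g^k)\in\C\times\Q\times\E$ satisfying \eqref{cond}, together with the value $f(\tx^k)$. Its \emph{tolerance} is $\delta_k:=\gamma_k\mu_k+\nu_k+\rho\eta_k$. The call is \emph{exact} if $\mu_k=\nu_k=\eta_k=0$.
\end{definition}

Both of our methods output a point $\hx$ with the least objective value among the $\tx^k$ obtained. Fix a reference point $x^0\in\C$ and put
\[
h:=\D(\cdot,x^0)\ge0,\qquad \ell_y(u):=h(y)+\langle\nabla h(y),u-y\rangle\quad(y\in\C).
\]
Thus $\ell_y$ is affine and $h-\ell_y=\D(\cdot,y)\ge0$. The stopping condition enters the analysis only through the next lemma.

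\begin{lemma}[{\bf Minorant of a call}]\label{lem-basic}
Consider one call and omit the index $k$. The affine function $m(u):=f(\tx)+\langle g,u-\tx\rangle-\nu$ satisfies $m\le f$ on $\E$ and
\begin{equation}\label{basic}
m(u)\ge f(\tx)+\gamma\D(\tx,y)-\gamma\big(\ell_x(u)-\ell_y(u)\big)-\delta,\qquad\forall\,u\in\Q .
\end{equation}
\end{lemma}
\begin{proof}
The inequality $m\le f$ restates $g\in\partial_\nu f(\tx)$. For $u\in\Q$ we have $\|u-\tx\|\le\rho$, so \eqref{cond} gives
\[
\langle g,u-\tx\rangle\ge\gamma(\ell_x-\ell_y)(\tx)-\gamma(\ell_x-\ell_y)(u)-\rho\eta .
\]
Since $(\ell_x-\ell_y)(\tx)=\D(\tx,y)-\D(\tx,x)\ge\D(\tx,y)-\mu$, we obtain \eqref{basic}.
\end{proof}

We close this section by showing how restrictive the accelerated case of \eqref{ytrate} is.

\begin{proposition}\label{prop-qsp}
If $\phi$ satisfies \eqref{qsp} with $\lambda>1$, then $\C=\E$.
\end{proposition}
\begin{proof}
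Suppose that $a$ is a boundary point of $\C$. Fix $b\in\C$ and set $\psi(\theta):=\phi(a+\theta(b-a))-\phi(a)$. In \eqref{qsp}, let $a'=b'$ tend to $a$ within $\C$. For $\theta\in(0,1]$ we get
\[
\theta\psi'(\theta)-\psi(\theta)=\D\big(a,a+\theta(b-a)\big)\le\tau_1\theta^\lambda\D(a,b).
\]
Hence $(\psi(\theta)/\theta)'\le\tau_1\theta^{\lambda-2}\D(a,b)$, which is integrable on $(0,1]$. It follows that $\psi(\theta)/\theta$ is bounded below, and so is $\psi'(\theta)\ge\psi(\theta)/\theta$. But essential smoothness forces $\psi'(\theta)\to-\infty$ as $\theta\downarrow0$ \cite[Lemma 26.2]{rock}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A cutting-plane variant of the iBPPA}\label{sec-geo}

Our first method is given in Algorithm \ref{alg1}. It uses one of two rules to update a convex body. The \emph{centroid rule} keeps the intersection with a half-space, and we set $q:=e^{-2/5}$ for it. The \emph{ellipsoid rule} takes the smallest ellipsoid containing this intersection, and we set $q:=e^{-1/(2n)}$.

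\begin{algorithm}[ht]
\caption{A cutting-plane variant of the iBPPA for \eqref{pro}}\label{alg1}
\textbf{Input:} $x^0\in\C$, $r_0>0$, $N\ge1$ and an update rule. Set $\beta:=q^{N/(2n)}$ and $K_1:=\B(x^0,r_0)$.\\
\textbf{for} $k=1,\ldots,N$ \textbf{do}
\begin{itemize}[leftmargin=2cm]
\item[\textbf{Step 1}.] Let $c^k$ be the centroid of $K_k$. Put $y^k:=c^k$ if $c^k\in\C$, and $y^k:=x^0$ otherwise. Make a call at $y^k$.
\item[\textbf{Step 2}.] If $c^k\in\C$, put $a^k:=\nabla h(x^k)-(1+\beta)\nabla h(y^k)$; if this vector is zero, replace it by any nonzero vector. If $c^k\notin\C$, choose $a^k$ with $\langle a^k,u-c^k\rangle>0$ for all $u\in\C$.
\item[\textbf{Step 3}.] Obtain $K_{k+1}$ by applying the rule to $K_k$ and $\{u:\langle a^k,u-c^k\rangle\ge0\}$.
\end{itemize}
\textbf{end for}\\
\textbf{Output:} $\hx$
\end{algorithm}

The call at $x^0$ only serves to keep one call per iteration. The term $\beta\nabla h(y^k)$ in Step 2 is the important one. When the kernel is steep at $y^k$, this term increases the margin of the cut in proportion to the steepness. As a result, a fixed small ball survives every cut, although $f$ may be infinite on almost all of it.

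\begin{theorem}[{\bf Geometric rate for an arbitrary kernel}]\label{thm-geo}
Let $0<\gamma_k\le\overline{\gamma}$. Fix $w\in\dom f\cap\C$ and $r>0$ with $\B(w,r)\subseteq\C$, and let $H$ be the maximum of $h$ on $\B(w,r)\cup\{x^*\}$. Suppose that $K_1$ contains $\B(w,r)\cup\{x^*\}$ and that $4r_0\beta\le r$. Then the output of Algorithm \ref{alg1} satisfies
\begin{equation}\label{georate}
f(\hx)-f^*\le\Big(\frac{4r_0}{r}\big(f(w)-f^*\big)+\overline{\gamma}H\Big)\beta+\max_{k\le N}\delta_k .
\end{equation}
Here $\beta=e^{-N/(5n)}$ for the centroid rule and $\beta=e^{-N/(4n^2)}$ for the ellipsoid rule.
\end{theorem}
\begin{proof}
Put $\alpha:=4r_0\beta/r\in(0,1]$ and $v:=(1-\alpha)x^*+\alpha w\in\Q$. The ball $\B(v,\alpha r)=(1-\alpha)x^*+\alpha\B(w,r)$ lies in $K_1\cap\C$, and $h\le H$ on it. Since $\ell_y\le h$, we have
\begin{equation}\label{slope}
\alpha r\|\nabla h(y)\|\le H-\ell_y(v),\qquad\forall\,y\in\C .
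\end{equation}
Suppose that \eqref{georate} fails. We claim that no cut removes a point of $T:=\B(v,\alpha\beta r/3)$. If $c^k\notin\C$, this holds because $T\subseteq\C$.

Let $c^k\in\C$, and write $y=y^k=c^k$ and $x=x^k$. Lemma \ref{lem-basic} and $f(v)\le f^*+\alpha(f(w)-f^*)$ give
\[
A:=\ell_x(v)-\ell_y(v)\ge\gamma_k^{-1}\big(f(\tx^k)-f(v)-\delta_k\big)>\beta H\ge0 .
\]
Put $G:=H-\ell_y(v)$. By \eqref{slope}, $\alpha r\|\nabla h(y)\|\le G$ and $\alpha r\|\nabla h(x)\|\le G-A\le G$. Hence the affine function $\chi:=\ell_x-(1+\beta)\ell_y$ satisfies $\alpha r\|\nabla\chi\|\le3G$. Moreover,
\[
\chi(y)\le-\beta h(y)\le0,\qquad \chi(v)=A-\beta H+\beta G .
\]
For $u\in T$ we obtain $\chi(u)\ge\chi(v)-\beta G>0\ge\chi(y)$. Thus $a^k=\nabla\chi\ne0$ and $\langle a^k,u-c^k\rangle>0$, which proves the claim.

It follows that $T\subseteq K_{N+1}$. The radius of $T$ is $\frac43r_0\beta^2$, so $\vol T>\beta^{2n}\vol K_1=q^N\vol K_1$. This contradicts Lemma \ref{lem-cut}(i) or (iii), according to the rule used.
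\end{proof}

Restarts remove the need to choose $r_0$ and $N$, and they discard the large early tolerances.

\begin{corollary}[{\bf No accumulation of errors}]\label{cor}
Let $0<\gamma_k\le\overline{\gamma}$. For $i=0,1,\ldots$, run Algorithm \ref{alg1} with radius $2^i$ for $2^i$ iterations, and number all calls consecutively. Let $\hx^N$ be the best point from the first $N$ calls. Then, as $N\to\infty$,
\[
f(\hx^N)-f^*\le O\big(Nq^{N/(8n)}\big)+\max_{N/4<k\le N}\delta_k .
\]
In particular, if $\mu_k,\nu_k,\eta_k=O(k^{-p})$ for some $p>0$, then $f(\hx^N)-f^*=O(N^{-p})$.
\end{corollary}
\begin{proof}
Run $i$ uses the calls with $2^i\le k<2^{i+1}$. The last run completed within $N$ calls has $N/4<2^i\le N$. For fixed $w$ and $r$, the hypotheses of Theorem \ref{thm-geo} hold for all large $i$. Apply \eqref{georate} to that run.
\end{proof}

\begin{remark}[{\bf Comparison with the V-iBPPA}]
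The hypotheses of \eqref{ytrate} imply those of Corollary \ref{cor}. The rate $O(N^{-p})$ improves the bound \eqref{ytrate} by at least a factor of order $N$. For the entropy kernel with constant $\gamma_k$, the bound \eqref{ytrate} is never better than $O(1/N)$, however large $p$ is. The price is a dependence on $n$, the evaluation of $f(\tx^k)$, and the update of $K_k$. The ellipsoid update takes $O(n^2)$ operations, while exact centroids are expensive. If the QSP holds, one can run the V-iBPPA in parallel and keep its dimension-free bound too, with twice as many calls.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A kernel-free variant of the iBPPA}\label{sec-free}

The constant in \eqref{georate} depends on an interior feasible point and on the kernel near it. In contrast, the classical bound $\gamma\D(x^*,x^0)/N$ for exact steps \cite{ct} involves a single quantity. In this section we obtain a polylogarithmic complexity in terms of that quantity and the following notion of dimension.

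\begin{definition}[{\bf Intrinsic dimension}]\label{def-d}
Let $d\ge1$. The function $f$ has \emph{intrinsic dimension at most} $d$ if $f=\iota_{\mathcal A}+\psi\circ W$ for an affine set $\mathcal A\subseteq\E$, a linear map $W:\E\to\R^d$ and a function $\psi:\R^d\to(-\infty,\infty]$.
\end{definition}

One can always take $d=n$. The method will use neither $d$ nor the representation of $f$.

Throughout this section, $\phi$ is supercoercive and $\gamma_k\equiv\gamma$. Every call has tolerance at most $\delta$, and we are given numbers $R$ and $\varepsilon$ with
\begin{equation}\label{data}
\gamma\D(x^*,x^0)\le R,\qquad\delta\le R,\qquad0<\varepsilon\le R .
\end{equation}
Put
\[
F:=f+\gamma h,\qquad\tau:=\varepsilon/16,\qquad\alpha:=\tau/R .
\]
By supercoercivity, $\dom\phi^*=\E$, so $\nabla\phi$ maps $\C$ bijectively onto $\E$ \cite[Theorem 26.5]{rock}. For $s\in\E$, let $\textsc{Call}(s)$ denote a call at the center $y$ with $\gamma\nabla h(y)=s$. For this center, $\gamma\D(\tx,y)+\gamma\ell_y(u)=\gamma h(\tx)+\langle s,u-\tx\rangle$. Since $\ell_x\le h$, Lemma \ref{lem-basic} gives
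\begin{equation}\label{key}
F(u)\ge m(u)+\gamma h(u)\ge F(\tx)+\langle s,u-\tx\rangle-\delta,\qquad\forall\,u\in\Q .
\end{equation}

The method starts with $\textsc{Call}(0)$. We translate the space so that the point $\tx$ returned by this call is the origin, and we add a constant to $f$ so that $F(0)=0$. Then \eqref{key} gives $F\ge-R$ on $\Q$. Also $f^*\le f(0)\le0$, so $F(x^*)\le R$, and $f^*=F(x^*)-\gamma h(x^*)\ge-2R$. Define the convex sets
\[
S:=\{u\in\Q:F(u)\le R\},\qquad T:=(1-\alpha)x^*+\alpha S .
\]
They are used only in the analysis. Since $f^*\le f\le F$ on $\Q$, we have
\begin{equation}\label{facts}
0\in S,\quad x^*\in T\subseteq S,\quad F\ge-R\text{ on }\Q,\quad\gamma h\le3R\text{ on }S,\quad f\le f^*+3\tau\text{ on }T .
\end{equation}

The method localizes $T$ in coordinates given by the slopes of some of the minorants $m$. A new coordinate is introduced only when two things are known: $S$ is not too thin in its direction, and its range on $T$ is not too large. The next two subroutines supply these guarantees.

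\subsection{Two subroutines}

\begin{lemma}[{\bf Width test}]\label{lem-test}
Let $b\in\E$. With two calls, one can either find $p\in S$ with $|\langle b,p\rangle|=\tau$, or certify that
\begin{equation}\label{thin}
|\langle b,u\rangle|\le6\tau\quad\text{for all }u\in\Q\text{ with }F(u)\le3R .
\end{equation}
\end{lemma}
\begin{proof}
Perform $\textsc{Call}(s)$ for $s=\pm b/\alpha$. Suppose that $F(\tx)-\langle s,\tx\rangle\ge-2R$ in both cases. Then \eqref{key} gives $\langle s,u\rangle\le F(u)+3R$ on $\Q$ for both signs, and \eqref{thin} follows.

Otherwise, one of the calls has $\langle s,\tx\rangle>F(\tx)+2R\ge R$. Put $t:=R/\langle s,\tx\rangle\in(0,1)$ and $p:=t\tx$. By convexity, $p\in\Q$ and $F(p)\le tF(\tx)\le R$. Moreover, $|\langle b,p\rangle|=\alpha R=\tau$.
\end{proof}

The second subroutine, $\textsc{Search}(B,P)$, takes a linear map $B:\E\to\R^j$ and a polytope $P\subseteq\R^j$ with nonempty interior and centroid $c$. It looks for a point $z$ with $Bz$ near $c$, together with a minorant of $f$ that is large at $z$. If $j=0$, it returns the pair $(0,m)$, where $m$ is the minorant of the initial call. If $j\ge1$, put
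\[
\Sigma_1:=\Sigma:=\{\sigma\in\R^j:\langle\sigma,c-\xi\rangle\le8jR~~\forall\,\xi\in P\},\qquad J:=\lceil5j\ln(13j/\alpha)\rceil .
\]
The set $\Sigma$ is a polytope with $0$ in its interior. For $i=1,\ldots,J$, let $\sigma^i$ be the centroid of $\Sigma_i$. Obtain $\tx^i$ and $m_i$ from $\textsc{Call}(B^*\sigma^i)$, and set
\[
a_i(\sigma):=F(\tx^i)+\langle\sigma,c-B\tx^i\rangle,\qquad\Sigma_{i+1}:=\{\sigma\in\Sigma_i:a_i(\sigma)\ge a_i(\sigma^i)\}.
\]
Let $v:=\max_ia_i(\sigma^i)$, and let $(\overline{\sigma},m):=(\sigma^i,m_i)$ for an index attaining this maximum. There are three outcomes.
\begin{itemize}[leftmargin=0.8cm]
\item If $v>2R$, return the \emph{vector} $\overline{\sigma}$.
\item If $v\le2R$ and some convex combination $\sum_i\lambda_ia_i$ is at most $v+\tau$ on $\Sigma$, return the \emph{pair} $(z,m)$ with $z:=\sum_i\lambda_i\tx^i$. Finding the weights is a linear feasibility problem.
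\item Otherwise, report \emph{failure}.
\end{itemize}

\begin{lemma}[{\bf Outcomes of the search}]\label{lem-search}
Let $\widehat f$ be the least value $f(\tx)$ obtained up to the end of $\textsc{Search}(B,P)$.
\begin{itemize}[leftmargin=1cm]
\item[{\rm(i)}] If a vector is returned, then $\langle\overline{\sigma},Bu-c\rangle<0$ for all $u\in S$. In particular, $\overline{\sigma}\ne0$.
\item[{\rm(ii)}] If a pair is returned, then $z\in\Q$, $F(z)\le3R$ and $m(z)\ge\widehat f-\tau-\delta$. If $j\ge1$, then also $Bz\in c+\frac1{2j}(P-c)$.
\item[{\rm(iii)}] If $BT\subseteq P$, then the search does not fail, and a returned pair satisfies $-(8j+6)R\le m\le R$ on $T$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j=0$, inequality \eqref{key} with $s=\tx=0$ reads $F\ge m+\gamma h\ge-\delta$ on $\Q$. Together with \eqref{facts}, this gives all the claims. Let $j\ge1$. For the selected index, \eqref{key} becomes
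\begin{equation}\label{key2}
F(u)\ge m(u)+\gamma h(u)\ge v+\langle\overline{\sigma},Bu-c\rangle-\delta,\qquad\forall\,u\in\Q .
\end{equation}

\textit{Statement (i)}. For $u\in S$, \eqref{key2} gives $\langle\overline{\sigma},Bu-c\rangle\le R+\delta-v<0$.

\textit{Statement (ii)}. Clearly $z\in\Q$. Put $\overline F:=\sum_i\lambda_iF(\tx^i)$. The weights satisfy
\begin{equation}\label{cert}
\overline F+\langle\sigma,c-Bz\rangle\le v+\tau,\qquad\forall\,\sigma\in\Sigma .
\end{equation}
Taking $\sigma=0$, we obtain
\begin{equation}\label{chain}
-R\le F(z)\le\overline F\le v+\tau\le3R .
\end{equation}
Hence $\langle\sigma,c-Bz\rangle\le4R$ for all $\sigma\in\Sigma$. As $\Sigma$ is $8jR$ times the polar of $c-P$, the bipolar theorem gives $c-Bz\in\frac1{2j}(c-P)$. Next, combine \eqref{key2} at $u=z$ with \eqref{cert} at $\sigma=\overline{\sigma}$, and use the convexity of $h$. This yields
\[
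m(z)+\gamma h(z)\ge\overline F-\tau-\delta\ge\widehat f+\gamma h(z)-\tau-\delta .
\]

\textit{Statement (iii)}. Suppose first that a pair is returned, and let $u\in T$. Then $m(u)\le F(u)\le R$. We have $v\ge-2R$ by \eqref{chain}, and $\langle\overline{\sigma},Bu-c\rangle\ge-8jR$ because $Bu\in P$. So \eqref{key2} and \eqref{facts} give $m(u)\ge-2R-8jR-R-3R$.

It remains to exclude failure, so let $v\le2R$. Put $a:=\min_ia_i$, a concave function. By the minimax theorem, the required weights exist if $\max_\Sigma a\le v+\tau$.

We first bound $a$ from below near the origin. By Lemma \ref{lem-cut}(ii), $|\langle\sigma,\xi-c\rangle|\le8j^2R$ for $\sigma\in\Sigma$ and $\xi\in P$. For $u\in S$, the point $u':=(1-\alpha)x^*+\alpha u$ lies in $T$, and
\[
\alpha(Bu-c)=(Bu'-c)-(1-\alpha)(Bx^*-c).
\]
Since $Bu',Bx^*\in P$, we get $|\langle\sigma,Bu-c\rangle|\le16j^2R/\alpha$. Now put $\kappa:=\alpha/(32j^2)$ and let $\sigma\in\kappa\Sigma$. Then $|\langle\sigma,Bu-c\rangle|\le R/2$ on $S$. As $0\in S$, it follows that $|\langle\sigma,c\rangle|\le R/2$ and that $\langle\sigma,Bu\rangle\le R$ on $S$. If $u\in\Q\setminus S$, then $Ru/F(u)\in S$ by convexity, so $\langle\sigma,Bu\rangle\le F(u)$. For $u$ in either $S$ or $\Q\setminus S$, we conclude that $F(u)+\langle\sigma,c-Bu\rangle\ge-2R$. Therefore
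\[
a\ge-2R\quad\text{on }\kappa\Sigma .
\]

Suppose that $a(\sigma^*)>v+\tau$ for some $\sigma^*\in\Sigma$. Put $\theta:=\alpha/5$ and $U:=(1-\theta)\sigma^*+\theta\kappa\Sigma\subseteq\Sigma$. On $U$, concavity gives
\[
a>(1-\theta)(v+\tau)-2\theta R\ge v+\tau-5\theta R=v .
\]
Thus $a_i>a_i(\sigma^i)$ on $U$ for every $i$. So no $a_i$ is constant, and $U\subseteq\Sigma_{J+1}$. Lemma \ref{lem-cut}(i) now gives
\[
\Big(\frac{\alpha^2}{160j^2}\Big)^j=\frac{\vol U}{\vol\Sigma}\le e^{-2J/5}\le\Big(\frac{\alpha^2}{169j^2}\Big)^j,
\]
which is a contradiction.
\end{proof}

\subsection{The method and its complexity}

Algorithm \ref{alg2} stores slopes $g_1,\ldots,g_j$, points $p_1,\ldots,p_j\in S$ and a polytope $P\subseteq\R^j$. The slopes define the map $Bu:=(\langle g_i,u\rangle)_{i\le j}$. By convention, $\R^0=\{0\}$ has volume $1$.

\begin{algorithm}[ht]
\caption{A kernel-free variant of the iBPPA for \eqref{pro}}\label{alg2}
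\textbf{Input:} $x^0\in\C$, $\gamma$, $R$ and $\varepsilon$. Perform $\textsc{Call}(0)$ and normalize as above. Set $j:=0$ and $P:=\R^0$.\\
\textbf{repeat}
\begin{itemize}[leftmargin=2cm]
\item[\textbf{Step 1}.] Run $\textsc{Search}(B,P)$. If it fails, stop. If it returns a vector, replace $P$ by $\{\xi\in P:\langle\overline{\sigma},\xi-c\rangle\le0\}$ and go to Step 4.
\item[\textbf{Step 2}.] For the returned pair $(z,m)$, find $w\in\R^j$ such that $b:=\nabla m-B^*w$ is orthogonal to $p_1,\ldots,p_j$. Apply the width test to $b$.
\item[\textbf{Step 3}.] If the test finds a point $p$, set $g_{j+1}:=\nabla m$ and $p_{j+1}:=p$, replace $P$ by
\[
P\times\big[-(8j+6)R-m(0),~R-m(0)\big],
\]
and increase $j$ by one. Otherwise, stop if $w=0$, and replace $P$ by $\{\xi\in P:\langle w,\xi-Bz\rangle\le0\}$ if $w\ne0$.
\item[\textbf{Step 4}.] Stop if $\vol P<(\alpha\tau)^j/j!$.
\end{itemize}
\textbf{Output:} $\hx$
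\end{algorithm}

Every cut passes through an interior point of $P$, by Lemma \ref{lem-search}. So $P$ always has nonempty interior. The next lemma shows that $w$ in Step 2 exists and that few coordinates are introduced.

\begin{lemma}\label{lem-rank}
Suppose that $f$ has intrinsic dimension at most $d$. Throughout Algorithm \ref{alg2}, the matrix $M:=(\langle g_i,p_l\rangle)_{i,l\le j}$ satisfies $|\det M|=\tau^j$, and $j\le d$.
\end{lemma}
\begin{proof}
We use induction on $j$. If $M$ is invertible, then $w$ is the solution of $M^{\top}w=(\langle\nabla m,p_l\rangle)_{l\le j}$. When $j$ increases, subtract from the new row the combination of the old rows with coefficients $w_i$. The result is $(\langle b,p_l\rangle)_{l\le j+1}=(0,\ldots,0,\pm\tau)$. Hence $|\det M|$ is multiplied by $\tau$.

The set $\mathcal A$ in Definition \ref{def-d} contains $0$ and every $p_l$, so it is a subspace containing their span. If $j>d$, there is $t\ne0$ such that $u:=\sum_lt_lp_l$ lies in $\mathcal A\cap\ker W$. Then $f$ is finite and constant on the line $\R u$. Each $g_i$ is the slope of an affine minorant of $f$, so $\langle g_i,u\rangle=0$. This means that $Mt=0$, which is impossible.
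\end{proof}

\begin{theorem}[{\bf Kernel-free complexity}]\label{thm-free}
Suppose that $\phi$ is supercoercive, $f$ has intrinsic dimension at most $d$, $\gamma_k\equiv\gamma$, $\delta_k\le\delta$ for all $k$, and \eqref{data} holds. Then Algorithm \ref{alg2} stops after at most
\[
60\,d^2\ln^2\Big(\frac{208\,dR}{\varepsilon}\Big)
\]
calls, and its output satisfies $f(\hx)-f^*\le\varepsilon+\delta$.
\end{theorem}
\begin{proof}
\textit{Number of calls}. We claim that each cut multiplies $\vol P$ by at most $1-\frac1{2e}\le e^{-1/5}$. For Step 1 this follows from Lemma \ref{lem-cut}(i). For Step 3, Lemma \ref{lem-search}(ii) gives $Bz=(1-t)c+t\xi'$ with $t=1/(2j)$ and $\xi'\in P$. The map $\xi\mapsto(1-t)\xi+t\xi'$ sends $\{\xi\in P:\langle w,\xi-c\rangle>0\}$ into the part of $P$ that is removed. That part therefore has volume at least $(1-t)^je^{-1}\vol P\ge\frac1{2e}\vol P$, as claimed.

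By Lemma \ref{lem-rank}, $j$ increases at most $d$ times. Each increase multiplies the volume by $(8j+7)R\le8dR$. Consider the end of a pass in which the algorithm does not stop, and let $k$ be the number of cuts made so far. Then
\[
(\alpha^2R/d)^j\le(\alpha\tau)^j/j!\le\vol P\le(8dR)^je^{-k/5},
\]
so $k\le10d\ln(3d/\alpha)$. Put $L:=\ln(13d/\alpha)=\ln(208dR/\varepsilon)>5$. The number of passes is at most $10d\ln(3d/\alpha)+d+1\le10dL$. Each pass makes at most $5dL+3\le6dL-2$ calls. With the initial call, the total is at most $60d^2L^2$.

\textit{Accuracy}. Suppose that $f(\hx)>f^*+\varepsilon+\delta$. We show by induction that $BT\subseteq P$ always holds and that no stopping test is met. This contradicts the first part.

The inclusion is trivial for $j=0$. Suppose that it holds at the start of a pass. By Lemma \ref{lem-search}(iii), the search does not fail. A cut in Step 1 preserves the inclusion by Lemma \ref{lem-search}(i). An increase of $j$ preserves it by Lemma \ref{lem-search}(iii), because $\langle\nabla m,u\rangle=m(u)-m(0)$.

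In the remaining case the width test certifies \eqref{thin}, which applies to $z$ and to every $u\in T$. For $u\in T$, \eqref{facts} gives $m(u)\le f^*+3\tau$. Lemma \ref{lem-search}(ii) gives $m(z)>f^*+\varepsilon-\tau$. Hence
\[
\langle w,Bu-Bz\rangle=m(u)-m(z)-\langle b,u-z\rangle<4\tau-\varepsilon+12\tau=0 .
\]
So $w\ne0$, and the cut in Step 3 preserves the inclusion.

Finally, $BT$ contains a translate of $\alpha\operatorname{conv}\{0,Bp_1,\ldots,Bp_j\}$. This simplex has volume $\alpha^j|\det M|/j!=(\alpha\tau)^j/j!$. Thus the algorithm does not stop in Step 4 either.
\end{proof}

\begin{remark}[{\bf Comments on the rate}]
Under the hypotheses of Theorem \ref{thm-free}, a budget of $N\ge1$ calls suffices for
\[
f(\hx)-f^*\le208\,dR\,e^{-\sqrt N/(8d)}+\delta .
\]
Indeed, if the first term is at most $R$, take it as $\varepsilon$. Otherwise use the initial call, which has error at most $R+\delta$ by \eqref{key}. For every $\lambda\ge1$, the first term is at most $C_\lambda d^{2\lambda+1}R/N^\lambda$, where $C_\lambda$ depends only on $\lambda$. Thus every supercoercive kernel attains every exponent in \eqref{ytrate}, with $d$ taking the place of the scaling constants.
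\end{remark}

\begin{remark}[{\bf Application to optimal transport}]
Let $a,b\in\R^l$ be positive probability vectors, where $l\ge2$. Consider minimizing a finite convex function of $d$ transport costs $\langle C_1,X\rangle,\ldots,\langle C_d,X\rangle$, such as their maximum, over the couplings $X$ of $a$ and $b$. Take the entropy kernel, let $\mathcal A$ be given by the marginal constraints, and put $X^0:=ab^{\top}$. The distance $\D(X^*,X^0)$ is the mutual information of $X^*$, so it is at most $\ln l$. For $\delta\le\varepsilon\le\gamma\ln l$, Theorem \ref{thm-free} gives accuracy $2\varepsilon$ within $60d^2\ln^2(208d\gamma\ln l/\varepsilon)$ calls, although $n=l^2$. This counts subproblems only. The entries of the centers can be very large or very small, and we make no claim about the cost of solving these subproblems.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower complexity bounds}\label{sec-low}

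In this section a \emph{method} knows $\phi$, $x^0$, $\gamma$ and $\dom f$. It makes $N$ exact calls with parameter $\gamma$ at centers of its choice, each depending on the earlier answers. It then outputs an arbitrary point $\hx$. Both proofs use maxima of functions with staggered offsets, as in \cite{ny,gn}. They also use the following observation.
\begin{itemize}[leftmargin=1cm]
\item[($*$)] Suppose that $f'\le f$, that $x$ solves a subproblem \eqref{sub} for $f'$, and that $f'(x)=f(x)$. Then $x$ solves this subproblem for $f$, and the exact calls for $f'$ and $f$ give the same answer.
\end{itemize}

\subsection{Kernels that are not supercoercive}

As in \cite{dtdb}, the kernel below is a smoothed polyhedral function. Instead of using a new coordinate for each step, we hide the solution in a sequence of nested caps of a parabola. We take $\gamma=1$; the general case follows by scaling $f$.

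\begin{theorem}[{\bf No uniform acceleration in $\R^3$}]\label{thm-3d}
For every $N\ge1$, there are a kernel $\phi$ with $\C=\R^3$, a point $x^0$, a number $R>0$ and a finite family of objectives with the following properties. Every member satisfies Assumption \ref{assA} and $\D(x^*,x^0)\le R$. For every randomized method, there is a member for which
\[
f(\hx)-f^*\ge\frac{R}{16(N+2)}
\]
with probability at least $1/2$.
\end{theorem}
\begin{proof}
\textit{The tree}. Let $\X:=\{t(1,\xi,\omega):0\le t\le1,~\xi^2\le\omega\le1\}$. This set is compact and convex, and $\|x\|_1\le3x_1$ on it. Consider a rooted tree of depth $N+1$ in which every node other than a leaf has $2(N+1)$ children. Assign to each node $v$ an open interval $I_v$ with midpoint $\theta_v$ and half-length $w_v$. The root receives $(-1,1)$. The intervals of the children of $v$ split the middle half of $I_v$ into equal disjoint parts. For each node $v$ other than the root, define the linear function
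\[
a_v(x):=x_1-w_v^{-2}\big(x_3-2\theta_vx_2+\theta_v^2x_1\big).
\]
For $x=(1,\xi,\omega)\in\X$ we have
\begin{equation}\label{cap}
a_v(x)\le1-(\xi-\theta_v)^2/w_v^2,\quad\text{with equality if }\omega=\xi^2 .
\end{equation}
In particular, $a_v(x)\le1$, and $a_v(x)>0$ implies $\xi\in I_v$. Let $b_v$ be the sum of the $a_u$ along the path from the root to $v$, with $b_{\rm root}:=0$. Put $\pi:=\max_vb_v$. Choose $\Theta\ge1$ such that $|x_1/4-a_v(x)/2|\le\Theta x_1$ on $\X$ for all $v$, and set
\[
\zeta_i:=\tfrac1{16}(17\Theta)^{i-N-1},\qquad i=1,\ldots,N+1 .
\]

\textit{The kernel}. Identify linear functions with vectors, and let $G:=\operatorname{conv}\{b_v\}+\frac1{24}[-1,1]^3$. Take the logarithmic barrier of the polytope $G$. Shift it to be nonnegative, and scale it by a positive factor so that it is at most $\zeta_1$ at every $b_v$. Let $\phi$ be the conjugate of the resulting function, which is then $\phi^*$. By \cite[Theorem 26.5]{rock}, $\phi$ is finite, strictly convex and continuously differentiable on $\R^3$, and $\nabla\phi$ maps $\R^3$ onto the interior of $G$.

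With $s=\nabla\phi(y)$, we have $\D(x,y)=\phi(x)+\phi^*(s)-\langle s,x\rangle$. For fixed $x$, a bound on $\D(x,y)$ confines $s$ to a compact subset of the interior of $G$, and hence bounds $y$. For fixed $y$, the convex function $\D(\cdot,y)$ has a unique minimizer, so its sublevel sets are bounded. The remaining properties of a Bregman function follow from strict convexity and the continuity of $\D$ on $\R^3\times\R^3$. By construction,
\begin{equation}\label{sandwich}
\pi(x)-\zeta_1\le\phi(x)\le\pi(x)+\|x\|_1/24 .
\end{equation}
Let $x^0:=\nabla\phi^*(0)$ and $R:=N+2$. On $\X$ we have $\D(\cdot,x^0)=\phi+\phi^*(0)\le N+1+\frac18+\zeta_1\le R$.

\textit{The objectives}. For a path $v_0,v_1,\ldots,v_{N+1}$ from the root to a leaf, define
\[
f_k(x):=\iota_{\X}(x)+\max_{1\le i\le k}\big\{x_1/4-a_{v_i}(x)/2-\zeta_i\big\},\qquad f:=f_{N+1}.
\]
These functions $f$ form the family. The midpoint $\theta$ of the leaf interval lies in the middle half of every $I_{v_i}$. So \eqref{cap} gives $a_{v_i}(1,\theta,\theta^2)\ge3/4$ for all $i\ge1$, and hence $f^*\le-1/8$.

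\textit{One call}. For each center $y$, fix a representation $s:=\nabla\phi(y)=\sum_v\lambda_vb_v+s'$ with convex weights $\lambda_v$ and $\|s'\|_\infty\le1/24$. Call a node \emph{heavy} for $y$ if the subtree rooted at it has total weight greater than $1/2$. We claim that, if $v_k$ is not heavy for $y$, then $f_k$ and $f$ give the same answer at $y$.

Let $x=(1,\xi,\omega)\in\X$ and $A:=\min_{1\le i\le k}a_{v_i}(x)$. We first show that
\begin{equation}\label{margin}
\pi(x)-{\textstyle\sum_v}\lambda_vb_v(x)\ge A/2 .
\end{equation}
This is clear if $A\le0$. If $A>0$, then $\xi\in I_{v_k}$. So every node $u$ with $a_u(x)>0$ is an ancestor of $v_k$ or lies in its subtree. For every $v$ outside this subtree, it follows that $b_v(x)\le\sum_{1\le i<k}a_{v_i}(x)\le\pi(x)-A$. These nodes have total weight at least $1/2$, which proves \eqref{margin}.

By \eqref{margin} and homogeneity,
\[
\max_{1\le i\le k}\{x_1/4-a_{v_i}(x)/2\}+\pi(x)-{\textstyle\sum_v}\lambda_vb_v(x)\ge x_1/4,\qquad\forall\,x\in\X .
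\]
Using \eqref{sandwich} and $\langle s',x\rangle\le x_1/8$, we obtain
\[
f_k(x)+\phi(x)-\langle s,x\rangle\ge x_1/8-\zeta_k-\zeta_1,\qquad\forall\,x\in\X .
\]
The left-hand side is the objective of the subproblem for $f_k$, up to a constant. At $x=0$ it is at most $-\zeta_1$. Hence its minimizer $\overline x$ satisfies $\overline x_1\le8\zeta_k$. At $\overline x$, the piece with index $k$ is at least $-(8\Theta+1)\zeta_k$. Each piece with a larger index is at most $8\Theta\zeta_k-\zeta_{k+1}=-9\Theta\zeta_k$. Thus $f(\overline x)=f_k(\overline x)$, and ($*$) proves the claim.

\textit{The whole run}. Fix the random seed of the method, and choose the path uniformly at random. Say that step $k\le N$ is \emph{lucky} if $v_k$ is heavy for $y^k$. Say that step $N+1$ is lucky if $\hx\in\X$ and $a_{v_{N+1}}(\hx)>0$. By the claim and induction, the event that no step before $k$ is lucky is determined by $v_1,\ldots,v_{k-1}$. On this event, these nodes also determine $y^k$, or $\hx$ if $k=N+1$. At most one child of $v_{k-1}$ then makes step $k$ lucky, because sibling subtrees and sibling intervals are disjoint. So the probability that some step is lucky is at most $(N+1)/(2(N+1))=1/2$.

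If no step is lucky, then $f(\hx)\ge-\zeta_{N+1}=-1/16$. Hence $f(\hx)-f^*\ge1/16=R/(16(N+2))$. Averaging over the seed yields one path for which this holds with probability at least $1/2$.
\end{proof}

This matches the classical upper bound $R/N$ up to an absolute constant. There is no conflict with Theorem \ref{thm-geo}, because the kernel and the objectives depend on $N$.

\begin{remark}[{\bf Distant centers are necessary}]
Let $K$ be a closed ball containing $\{u:\D(u,x^0)\le R\}$, and hence containing $\X$. Adding $\operatorname{dist}^2(\cdot,K)$ to $\phi$ makes the kernel supercoercive and changes no call with center in $K$. So the lower bound persists for supercoercive kernels if the centers are confined to $\{u:\D(u,x^0)\le R\}$. In particular, Theorem \ref{thm-free} cannot be obtained from any cutting-plane scheme that queries only points of this natural localization set.
\end{remark}

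\subsection{Optimality of the geometric rate}

The last result adapts the resisting oracle of Nemirovski and Yudin \cite{ny} to proximal calls. We take $\E=\R^n$ and write $|\cdot|$ for the maximum norm.

\begin{theorem}[{\bf Lower bound for a fixed kernel}]\label{thm-exp}
Let $r,\kappa>0$. Suppose that $\X:=\{x:|x-c_0|\le2r\}\subseteq\C$ and that $\D(u,x)\ge\frac\kappa2|u-x|^2$ for $u,x\in\X$. For every deterministic method, there is a closed convex $f$ with domain $\X$, Lipschitz there with constant $\gamma\kappa r/(8n)$, such that
\[
f(\hx)-f^*\ge\frac{\gamma\kappa r^2}{24n}\,100^{-\lfloor N/n\rfloor}.
\]
\end{theorem}
\begin{proof}
For $j\ge0$, put
\[
r_j:=10^{-j}r,\quad M_j:=\frac{\gamma\kappa r_j}{8n},\quad\omega_j:=\frac{M_jr_j}{2n},\quad L_0:=0,\quad L_{j+1}:=L_j-\tfrac34M_jr_j .
\]
We build $f$ as $\iota_{\X}$ plus a maximum of pieces, in steps $k=0,\ldots,N$. The first $N$ steps answer the calls, and the last one handles the output. Write $k=jn+i$ with $0\le i<n$, and call $j$ the stage.

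When $i=0$, declare all coordinates unused and add the piece $W_j(x):=L_j+M_j(|x-c_j|-2r_j)$. In step $k$, let $f'$ be the function built so far and put
\[
U_k(x):=L_j-i\omega_j+M_j\max_{l\text{ unused}}|(x-c_j)_l| .
\]
For $k<N$, let $x'$ solve the requested subproblem for $\max\{f',U_k\}$. For $k=N$, let $x':=\hx$. Choose an unused coordinate $l$ and a sign $s_l$ such that
\[
P_k(x):=L_j-i\omega_j+M_js_l(x-c_j)_l
\]
satisfies $P_k(x')=U_k(x')$. Mark $l$ as used and add the piece $P_k$. If $k<N$, answer the call according to $\max\{f',P_k\}$, and denote its solution by $x''$. At the end of stage $j$, put $c_{j+1}:=c_j-r_js$, where $s$ is the vector of signs of this stage. Signs missing in the last stage are chosen arbitrarily.

\textit{The answers are correct}. Every piece of stage $j$ is at most $V_j:=L_j+M_j|\cdot-c_j|$. With $t:=|x-c_j|$, we have
\[
V_{j+1}(x)\le L_j+M_j\Big(\frac{t+r_j}{10}-\frac{3r_j}4\Big)\le\max\Big\{W_j(x),\,L_j-\frac{M_jr_j}2\Big\}\le V_j(x).
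\]
The middle inequality follows by treating $t\le\frac32r_j$ and $t\ge\frac32r_j$ separately. Also $U_k-\omega_j\ge L_j-M_jr_j/2$, and the later pieces of stage $j$ are at most $U_k-\omega_j$. So every piece added after $P_k$ is at most $\max\{W_j,U_k-\omega_j\}$.

For an exact call with center $y$ and solution $x$, Lemma \ref{lem-basic} gives
\[
f(u)+\gamma\D(u,y)\ge f(x)+\gamma\D(x,y)+\gamma\D(u,x).
\]
Apply this to $\max\{f',U_k\}$ with $u=x''$ and to $\max\{f',P_k\}$ with $u=x'$, and add the two inequalities. The function $U_k-P_k$ is nonnegative, is $2M_j$-Lipschitz, and vanishes at $x'$. Therefore
\[
\gamma\kappa|x''-x'|^2\le(U_k-P_k)(x'')\le2M_j|x''-x'| .
\]
It follows that $(U_k-P_k)(x'')\le4M_j^2/(\gamma\kappa)=\omega_j$. Hence no later piece exceeds $\max\{W_j,P_k\}$ at $x''$. By ($*$), each answer is correct for the final $f$.

\textit{The gap}. Let $J:=\lfloor N/n\rfloor$. Then $f(\hx)\ge P_N(\hx)=U_N(\hx)\ge L_J-M_Jr_J/2$. Each piece of stage $j$ is $M_j$-Lipschitz and is at most $L_j-M_jr_j$ at $c_{j+1}$. Since $|c_{J+1}-c_{j+1}|\le r_j/9$, it is at most $L_j-\frac89M_jr_j$ at $c_{J+1}$. These bounds increase with $j$, and $c_{J+1}\in\X$. So $f^*\le L_J-\frac89M_Jr_J$, and the gap is at least $M_Jr_J/3$, as asserted.
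\end{proof}

The hypothesis holds for every kernel whose Hessian is continuous and positive definite near some point, including the quadratic and entropy kernels. With $w=c_0$, the constant in \eqref{georate} is bounded over all the instances just constructed, independently of $N$. Hence, for each such kernel, the exponent in Theorem \ref{thm-geo} for the centroid rule is optimal among deterministic methods up to an absolute factor.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec-con}

We have shown that the stopping condition of Yang and Toh supports much faster rates than \eqref{ytrate}, without any scaling property. For every admissible kernel, the error decays geometrically down to the tolerance of a single subproblem. For supercoercive kernels, $O(d^2\log^2(2dR/\varepsilon))$ subproblems suffice, with an absolute constant. Without supercoercivity, the order $R/N$ is the best uniform rate already in dimension three.

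These results count subproblems and concern the best objective value. We have not studied convergence of the iterates or numerical performance. We also do not know whether Theorem \ref{thm-free} is sharp. For $d=n$ and $\varepsilon\to0$, Theorem \ref{thm-exp} shows that order $d\log(1/\varepsilon)$ calls are necessary, so the exact kernel-free complexity lies between this quantity and its square.

\end{document}
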